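# NORMAL APPROXIMATION FOR THE EMPIRICAL COEFFICIENTS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

Running Head: Normality of Empirical Coefficients

We determine how many empirical cosine coefficients of a density can be treated as a single Gaussian vector. The density $f$ is bounded above and below but need not be smooth. For $n$ observations and $p$ coefficients, with $p\to\infty$ and $p=o(n)$, the relative entropy from the Normal law is asymptotic to $(p^2/16n)\int 1/f$. The total variation distance tends to zero if and only if $p=o(\sqrt n)$, and we find its limit when $p/\sqrt n$ converges. This is the exact range in which every confidence set built from the coefficients has the same limiting coverage as in the Gaussian model.

AMS subject classification. Primary 62G07, 60F05; secondary 62G15, 62B10.

Keywords and Phrases: Orthogonal series, entropic central limit theorem, total variation, Fisher information, confidence sets.

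## 1 Introduction

This paper studies the joint law of the empirical coefficients in orthogonal series density estimation. The question is suggested by Jang, Genovese and Wasserman (2004), who carry the REACT confidence balls of Beran and Dümbgen (1998) from Gaussian regression to densities. They keep $p=o(n^{1/3})$ coefficients and compare a quadratic form in them with its Gaussian counterpart. If the whole vector were nearly Gaussian in total variation, every statistic could be handled at once. For which $p$ is this so?

Let $\hat\theta$ be the vector of the first $p$ empirical cosine coefficients, with mean $\theta$ and covariance $\Sigma/n$. We prove that

$$\mathrm{KL}\big(\mathcal L(\hat\theta)\,\|\,N(\theta,\Sigma/n)\big)\sim\frac{p^2}{16\,n}\int_0^1\frac{dy}{f(y)} \tag{1}$$

whenever $p\to\infty$ and $p=o(n)$. The total variation distance rises from 0 to 1, along an explicit curve, as $p/\sqrt n$ goes from 0 to $\infty$. The obstruction to normality is that each coefficient is slightly predictable from a quadratic form in those of lower frequency.

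The main difficulty is that each observation contributes a point on a curve in $\mathbb R^p$. The summands are singular, and their sum has no density unless $n\ge p$. We show that a constant multiple of $p$ observations already gives Fisher information of the Gaussian order in the directions tangent to the curve. If the coefficients are revealed in order of frequency, only those directions are needed.

## 2 Review of Normal Approximation in Growing Dimension

The scale $p^2/n$ goes back to Portnoy (1986). For our summands, the results of Eldan, Mikulincer and Zhai (2020) and Bonis (2020) bound the quadratic Wasserstein distance by $Cp/\sqrt n$, with an extra logarithmic factor in the former. That distance does not control total variation. The entropy bounds of Eldan, Mikulincer and Zhai and of Courtade, Fathi and Pananjady (2019) involve the relative entropy or Fisher information of one summand, and both are infinite here. Bobkov, Chistyakov and Götze (2013) expand the relative entropy for fixed $p$.

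Katsevich (2025) proves a local limit theorem for $p^2/n\to0$. It requires the characteristic function of a summand to decay like $|t|^{-c/\sqrt p}$. For the uniform density, ours decays only like $|t|^{-1/(2p)}$ in the direction of $(1-\cos\pi y)^p$. The Fourier inversion in Lemma 4.2 of Jang, Genovese and Wasserman appeals to a bounded density for one summand, which does not exist for $p\ge2$. We use none of their results.

Several neighboring problems are well understood. Carter (2002) treats histogram counts. Johansson and Lambert (2021) treat the Fourier coefficients of the eigenvalues of a random unitary matrix. Nussbaum (1996) proves that density estimation is asymptotically equivalent to white noise, but the equivalence involves a randomization and does not describe the law of $\hat\theta$. For Wishart matrices, Rácz and Richey (2019) find a total variation profile, and Chételat and Wells (2019) give approximations beyond the Gaussian range.

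We borrow three ideas. Bubeck and Ganguly (2018) use the chain rule to prove an entropic central limit theorem. Nourdin, Peccati and Swan (2014) represent a score through a Stein kernel and an independent summand. Bally and Caramellino (2016) split off a smooth component of a law and integrate by parts in it.

## 3 The Law of the Empirical Coefficients

Fix $0<b\le B<\infty$, and let $\mathcal F$ be the set of densities on $[0,1]$ with $b\le f\le B$. Let $Y,Y_1,\dots,Y_n$ be independent with density $f\in\mathcal F$. Put

$$\phi_0=1,\qquad \phi_j(y)=\sqrt2\cos(j\pi y),\qquad \hat\theta_j=\frac1n\sum_{i=1}^n\phi_j(Y_i),\qquad A(f)=\int_0^1\frac{dy}{f(y)}.$$

Let $q_0=1,q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of $\phi_0,\phi_1,\dots$ in $L_2(f)$. Define $Z_j=n^{-1/2}\sum_iq_j(Y_i)$, and let $P_{n,p}$ be the law of $Z=(Z_1,\dots,Z_p)$. An invertible affine map sends $\hat\theta$ to $Z$ and $N(\theta,\Sigma/n)$ to the standard Normal law $\gamma_p$. It preserves relative entropy and the distance $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

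**THEOREM 3.1.** *There are $c_0,C>0$, depending only on $b$ and $B$, such that $\mathrm{KL}(P_{n,p}\|\gamma_p)\le Cp^2/n$ for $1\le p\le c_0n$. If $p\to\infty$ and $p=o(n)$, then*

$$\frac{n}{p^2}\,\mathrm{KL}(P_{n,p}\|\gamma_p)\to\frac{A(f)}{16}. \tag{2}$$

**THEOREM 3.2.** *If $p/\sqrt n\to c\in[0,\infty]$, then*

$$\mathrm{TV}(P_{n,p},\gamma_p)\to\operatorname{erf}\Big(\frac{c\sqrt{A(f)}}{8}\Big), \tag{3}$$

*where $\operatorname{erf}(x)=2\pi^{-1/2}\int_0^xe^{-t^2}dt$. In particular, the distance tends to zero if and only if $p=o(\sqrt n)$.*

Both limits are uniform over subsets of $\mathcal F$ that are compact in $L_2$. An example is the set of densities $f\ge b$ in a Sobolev ellipsoid of order greater than $1/2$.

The left side of (3) is the largest change in coverage, over all confidence sets computed from $\hat\theta$, when $\hat\theta$ is replaced by a $N(\theta,\Sigma/n)$ vector. The REACT ball with cutoff $p$ is a function of the first $2p$ coefficients. Its coverage therefore agrees asymptotically with that in the Gaussian model when $p=o(\sqrt n)$, whatever class of modulators is used. Note that $\Sigma$ is in general not diagonal.

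Both theorems come from a more accurate approximation. Let

$$\kappa_{jkl}=\mathbb E[q_jq_kq_l(Y)],\qquad \beta_p=\sum_{j=1}^p\mathbb Eq_j^4(Y),\qquad \mu_j(z)=\frac1{2\sqrt n}\sum_{1\le k,l<j}\kappa_{jkl}(z_kz_l-\delta_{kl}).$$

Let $Q_{n,p}$ be the law under which $z_j$, given $z_1,\dots,z_{j-1}$, is $N(\mu_j(z),1)$.

**THEOREM 3.3.** *For $f\in\mathcal F$ and $1\le p\le c_0n$,*

$$\mathrm{KL}(P_{n,p}\|Q_{n,p})\le C\Big(\frac{p^3}{n^2}+\frac{\beta_p}n\Big) \tag{4}$$

*and*

$$\Big|\mathrm{KL}(P_{n,p}\|\gamma_p)-\frac1{12n}\sum_{j,k,l=1}^p\kappa_{jkl}^2\Big|\le C\Big(\frac{p^3}{n^2}+\frac{\beta_p}n\Big). \tag{5}$$

Section 4 contains the proofs, apart from one estimate for uniform samples that is given in the Appendix.

## 4 Proof of the Theorems

Constants $C$ depend only on $b$ and $B$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Lebesgue $L_2$ norm of a function or the Hilbert–Schmidt norm of an operator. We take $c_0$ small, so $n$ may be assumed large.

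Let $q=(q_1,\dots,q_j)$. If $|a|=1$, then $a\cdot q$ is a cosine polynomial of degree at most $j$ with $\|a\cdot q\|^2\le1/b$. Hence

$$|q(y)|^2\le Cj,\qquad |q'(y)|^2\le Cj^3. \tag{6}$$

Let $R$ be the operator on $L_2(f)$ with kernel $(q(x)\cdot q(y))^2$. Its row integrals equal $|q(y)|^2$, so its operator norm is at most $Cj$ by Schur's test. The matrix $\kappa[u]=\mathbb E[uqq^T]$ satisfies $\|\kappa[u]\|^2=\mathbb E[u\,Ru]$ and $q^T\kappa[u]q=Ru$. Therefore

$$\|\kappa[u]\|^2\le Cj\,\mathbb Eu^2,\qquad \mathbb E(q^T\kappa[u]q)^2\le Cj^2\,\mathbb Eu^2. \tag{7}$$

Write $\kappa_j=\kappa[q_j]$, and let $\kappa_j^-$ be this matrix with its last row and column set to zero. The bounds (7) apply to both. Bessel's inequality gives $\|\kappa_j-\kappa_j^-\|^2\le2\mathbb Eq_j^4$. Also, for any symmetric matrix $M$,

$$\operatorname{Var}(Z^TMZ)=2(1-1/n)\|M\|^2+n^{-1}\operatorname{Var}(q^TMq). \tag{8}$$

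The first lemma, an estimate of Szegő type, identifies the constant in (2).

LEMMA 4.1. *Both $\sum_{j,k,l\le p}\kappa_{jkl}^2$ and $\beta_p$ are at most $Cp^2$. As $p\to\infty$, uniformly over compact subsets of $\mathcal F$,*

$$p^{-2}\sum_{j,k,l=1}^p\kappa_{jkl}^2\to\tfrac34A(f),\qquad p^{-2}\beta_p\to0.$$

PROOF. The bounds follow from (6) and (7).

Let $\Pi_k$ and $\tilde\Pi_k$ be the projections of $L_2[0,1]$ onto the spans of $\phi_0,\dots,\phi_k$ and of $\sqrt fq_0,\dots,\sqrt fq_k$. We identify them with their kernels. They have equal rank, so

$$\|\tilde\Pi_k-\Pi_k\|^2=2\sum_{l=0}^k\|(1-\Pi_k)\sqrt fq_l\|^2\le\frac2b\sum_{l=0}^k\|(1-\Pi_k)\sqrt f\phi_l\|^2.$$

Approximate $\sqrt f$ within $\epsilon$ in $L_2$ by a cosine polynomial of degree $s$. One $s$ serves for a whole compact class. In the last sum, the terms with $l\le k-s$ are at most $2\epsilon^2$ and the others are at most 2. Thus

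$$\max_{k\le p}\|\tilde\Pi_k-\Pi_k\|^2=o(p). \tag{9}$$

With $w=f^{-1/2}$,

$$\sum_{j,k,l=0}^p\kappa_{jkl}^2=\iint\tilde\Pi_p(x,y)^3w(x)w(y)\,dx\,dy.$$

The terms with a zero index contribute $3p+1$. Let $D_p(t)=\frac12+\sum_{k=1}^p\cos k\pi t$. Then $\Pi_p(x,y)=D_p(x-y)+D_p(x+y)$, and the second term has squared norm $O(\log p)$. All these kernels are bounded by $Cp$ and have squared norm $O(p)$. By (9), replacing $\tilde\Pi_p(x,y)$ with $D_p(x-y)$ changes the integral by $o(p^2)$.

On $[-1,1]$ we have $\int D_p^3=(3p^2+3p+1)/4$ and $\int|D_p|^3\le Cp^2$. Outside any neighborhood of zero, $D_p$ is bounded uniformly in $p$. Extend $w$ by zero. The function $t\mapsto\int w(y+t)w(y)\,dy$ is continuous, uniformly over compact classes, and equals $A(f)$ at zero. This proves the first limit.

For the second, split $\{1,\dots,p\}$ into at most $2/\epsilon$ intervals $I$ of length at most $\epsilon p$. Let $\Pi_I$ and $\tilde\Pi_I$ be the corresponding differences of projections. Then

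$$f(y)\sum_{j\in I}q_j^2(y)=\int\tilde\Pi_I(y,x)^2dx\le4|I|+2\int(\tilde\Pi_I-\Pi_I)(y,x)^2dx.$$

The left side is at most $Cp$ and has integral $|I|$. Multiply by it, integrate, and use (9) to obtain $b\sum_{j\in I}\mathbb Eq_j^4\le4|I|^2+o(p^2)$. Hence $b\beta_p\le4\epsilon p^2+o(p^2)$. □

A random vector $X$ has *score* $\rho$ if $\rho$ is a square integrable function of $X$ and

$$\mathbb E\nabla g(X)=\mathbb E[g(X)\rho]\qquad\text{for all }g\in C_c^\infty.$$

If this identity holds with some other square integrable vector in place of $\rho$, the conditional expectation of that vector given $X$ is the score. When a score exists, it has mean zero and is minus the gradient of the log density.

We use two standard inequalities for $X\in\mathbb R^j$ with a score and finite second moments. Let $h$ denote differential entropy, and let $\zeta$ be an independent standard Normal vector. De Bruijn's identity (Stam, 1959) gives

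$$h(X+\sigma\zeta)-h(X)\le\tfrac12\sigma^2\,\mathbb E|\rho|^2. \tag{10}$$

Let $\mu$ be a function of $X_{<j}=(X_1,\dots,X_{j-1})$. The Gaussian logarithmic Sobolev inequality (Gross, 1975), applied conditionally, gives

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_j\mid X_{<j})\,\|\,N(\mu,1)\big)\le\tfrac12\mathbb E(\rho_j-X_j+\mu)^2. \tag{11}$$

Since $f$ may be rough, we first add a very small noise. Fix $j\le c_0n$ and put $\sigma=n^{-5}$. Let $X_i=q(Y_i)+\sigma\zeta_i$, where the $\zeta_i$ are independent standard Normal vectors in $\mathbb R^j$. For a set $I$ of $m$ indices, define

$$W_I(u)=m^{-1/2}\sum_{i\in I}u(Y_i),\qquad \zeta_I=m^{-1/2}\sum_{i\in I}\zeta_i,\qquad U_I=W_I(q)+\sigma\zeta_I.$$

We omit $I$ for the full sample. The proof of (4) has five steps.

Step 1. Bound the score of $U_I$ in the directions $q'(y)$.

Step 2. Show that the noise has a negligible effect on entropy.

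Step 3. Show that, in these directions, the score is close to $U_I$.

Step 4. Use Step 3 on the two halves of the sample to find the first correction to the last coordinate of the score.

Step 5. Apply (11) and sum over $j$.

LEMMA 4.2. *If $m\ge n/5$, then $U_I$ has a score $\rho_I$, and $\sup_y\mathbb E(q'(y)\cdot\rho_I)^2\le Cj^3$.*

PROOF. Write $f=b/2+(1-b/2)f_1$, where $f_1\le2B$ is a density. Mark each index independently with probability $b/2$. Draw $Y_i$ from the uniform law if $i$ is marked, and from $f_1$ otherwise. Let $G$ be the event that at least $bm/4$ indices of $I$ are marked. By Chernoff's bound, $P(G^c)\le e^{-bm/16}$.

Condition on the marks, and let $N=K_0j$ as in the Appendix. On $G$, the marked indices contain $\nu\ge bm/(8N)$ disjoint groups of size $N$, provided $c_0$ is small. By Theorem A.2, the sum of $q(Y_i)$ over group $s$ has a score $\rho^{(s)}$ with $\mathbb E(q'(y)\cdot\rho^{(s)})^2\le Cj^2$. Here we use that $q$ is an invertible affine image of $(\phi_1,\dots,\phi_j)$, which leaves this scalar product unchanged.

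Each $\sqrt m\rho^{(s)}$ satisfies the conditional score identity for $U_I$, and so does their average. They are independent and centered. In the direction $q'(y)$, the average therefore has second moment at most $Cmj^2/\nu\le Cj^3$.

On $G^c$, use $\zeta_I/\sigma$ instead. By (6), this contributes at most $Cj^3\sigma^{-2}P(G^c)\le Cj^3$. □

LEMMA 4.3. *For $j=p$ and the full sample, $h(Z)$ is finite and $h(U)-h(Z)\le Cn^{-2}$.*

PROOF. On $G$, the preceding argument did not use the noise. Thus the law of $Z$ given $G$ has a score $\rho$ satisfying the same bound. Since $|a|^2=\operatorname{Var}(a\cdot q(Y))\le\int(a\cdot q')^2$, we have $\mathbb E(|\rho|^2\mid G)\le Cp^3$. By (10),

$$h(U\mid G)-h(Z\mid G)\le C\sigma^2p^3.$$

Next condition on arbitrary marks and on $Y_{p+1},\dots,Y_n$. The function $q_k$ is a polynomial of degree $k$ in $x=\cos\pi y$. Its leading coefficient is at least $B^{-1/2}$, because $\mathbb E\phi_k^2\le B$. By Newton's identities, $Z$ determines $Y_1,\dots,Y_p$ up to order. The absolute Jacobian $J$ of $(Y_1,\dots,Y_p)\mapsto Z$ is symmetric and satisfies

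$$J\ge(Bn)^{-p/2}\prod_{i\le p}\sin\pi Y_i\prod_{i<l\le p}|\cos\pi Y_i-\cos\pi Y_l|.$$

The conditional density of $Z$, at its observed value, is at most $p!(2B)^p/J$. The logarithm of each trigonometric factor has expectation at least $-C$. Conditioning reduces entropy, so $h(Z\mid G)$ and $h(Z\mid G^c)$ are at least $-Cn^2$. Also $h(U\mid G^c)\le Cn^2$, by the Gaussian bound on entropy in terms of second moments.

The entropy of a mixture of two laws is at least their average entropy, and exceeds it by at most the entropy of the weights. Since $P(G^c)$ is exponentially small, the lemma follows. □

LEMMA 4.4. *Let $m\ge(n-1)/2$. If $u$ is orthogonal to $q_0,\dots,q_j$ in $L_2(f)$, then*

$$\mathbb E\big(\mathbb E[W_I(u)\mid U_I]\big)^2\le C\frac jn\,\mathbb Eu^2. \tag{12}$$

*Furthermore,*

$$\sup_y\mathbb E\big(q'(y)\cdot(\rho_I-U_I)\big)^2\le C\frac{j^4}n. \tag{13}$$

PROOF. Split $I$ into sets $I_1,I_2$ whose sizes $m_1,m_2$ differ by at most one. For any $u\in L_2(f)$ with mean zero, put

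$$H(y)=-\int_0^yuf,\qquad \tau=\frac{Hq'}f,\qquad a=\mathbb E[uq],\qquad r=\frac1{m_1}\sum_{i\in I_1}(\tau(Y_i)-a).$$

Since $H(0)=H(1)=0$, integration by parts gives $\mathbb E\tau=a$ and

$$\mathbb E[u(Y_i)g(U_I)]=m^{-1/2}\,\mathbb E[\tau(Y_i)\cdot\nabla g(U_I)],\qquad i\in I.$$

By exchangeability, $\mathbb E[W_I(u)g(U_I)]=\mathbb E[(a+r)\cdot\nabla g(U_I)]$. The vector $r$ depends only on $I_1$, so its contribution can be integrated by parts in $U_{I_2}$. This gives

$$\mathbb E[W_I(u)\mid U_I]-a\cdot\rho_I=(m/m_2)^{1/2}\,\mathbb E[r\cdot\rho_{I_2}\mid U_I]. \tag{14}$$

If $V$ is independent of the observations in $I_1$, then conditioning on $V$ shows that

$$\mathbb E(r\cdot V)^2\le\frac Cn\,\|H\|^2\sup_y\mathbb E(q'(y)\cdot V)^2. \tag{15}$$

By Lemma 4.2, the right side of (14) has second moment at most $Cj^3\|H\|^2/n$. Integrating the cosine series of $uf$ gives

$$\|H\|^2=\sum_{k\ge1}\frac{(\mathbb E[u\phi_k])^2}{\pi^2k^2}. \tag{16}$$

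If $u$ is orthogonal to $q_0,\dots,q_j$, then $a=0$ and $\|H\|^2\le C\,\mathbb Eu^2/j^2$. This proves (12).

For (13), fix $y$ and take $u=f^{-1}\sum_{k=1}^j\phi_k'(y)\phi_k$. Then $a=q'(y)$, $\|H\|^2\le2j$ and $\mathbb Eu^2\le Cj^3$. Substitute

$$W_I(u)=a\cdot U_I-\sigma a\cdot\zeta_I+W_I(u-a\cdot q)$$

in (14), and apply (12) to $u-a\cdot q$. This expresses $a\cdot(\rho_I-U_I)$ as a sum of three terms, each with second moment at most $Cj^4/n$. □

LEMMA 4.5. *For the full sample, the last coordinates of $U\in\mathbb R^j$ and of its score $\rho$ satisfy*

$$\mathbb E\big(\rho_j-U_j+\mu_j(U)\big)^2\le C\Big(\frac{j^2}{n^2}+\frac{\mathbb Eq_j^4}n\Big).$$

PROOF. Write $\xi\approx\xi'$ when $\mathbb E(\xi-\xi')^2\le Cj^2/n^2$. All matrices below have norm at most $C\sqrt j$. Removing the noise from any of their quadratic or bilinear forms therefore changes it by $O(n^{-4})$ in $L_2$.

Take $u=q_j$ in (14), so that $a$ is the last coordinate vector. By (16) and (6), $\|H\|^2\le C/j^2$ and $\mathbb E|\tau|^2\le Cj$. Apply (15) to $V=\rho_{I_2}-U_{I_2}$ and use (13). This gives

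$$U_j-\rho_j\approx(n/m_2)^{1/2}\,\mathbb E[r\cdot U_{I_2}\mid U].$$

Decompose $\tau-a=\Gamma q+\tau^\perp$, where $\Gamma=\mathbb E[\tau q^T]$. The coordinates of $\tau^\perp$ are orthogonal to $q_0,\dots,q_j$, and $\|\Gamma\|^2+\mathbb E|\tau^\perp|^2\le Cj$. Moreover,

$$r=m_1^{-1/2}\big(\Gamma W_{I_1}(q)+W_{I_1}(\tau^\perp)\big).$$

Given $U_{I_2}=z$, apply (12) on $I_1$ to the function $z\cdot\tau^\perp$. Since $U_{I_2}$ is centered with covariance $1+\sigma^2$ times the identity,

$$\mathbb E\big(\mathbb E[W_{I_1}(\tau^\perp)\cdot U_{I_2}\mid U_{I_1},U_{I_2}]\big)^2\le Cj^2/n.$$

The vector $U$ is a function of $(U_{I_1},U_{I_2})$, so the contribution of $\tau^\perp$ is $\approx0$. By exchangeability,

$$\begin{aligned}
U_j-\rho_j&\approx\Big(\frac n{m_1m_2}\Big)^{1/2}\mathbb E[U_{I_2}^T\Gamma U_{I_1}\mid U]=\sqrt n\,\mathbb E[X_2^T\Gamma X_1\mid U]\\
&=\frac{\sqrt n}{n-1}\Big(U^T\Gamma U-\mathbb E\Big[\frac1n\sum_iX_i^T\Gamma X_i\Bigm|U\Big]\Big).
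\end{aligned}$$

Only the symmetric part of $\Gamma$ remains, and

$$\Gamma_{kl}+\Gamma_{lk}=\int H\,(q_kq_l)'=\kappa_{jkl}.$$

By (7), $n^{-1}\sum_iX_i^T\kappa_jX_i-\operatorname{tr}\kappa_j$ has second moment at most $Cj^2/n$. Using (8) to replace $n-1$ with $n$, we obtain

$$U_j-\rho_j\approx\frac1{2\sqrt n}\big(U^T\kappa_jU-\operatorname{tr}\kappa_j\big).$$

Replacing $\kappa_j$ with $\kappa_j^-$ turns the right side into $\mu_j(U)$. By (7) and (8), the second moment of this change is at most $C(\mathbb Eq_j^4/n+j^2/n^2)$. □

PROOF OF THEOREM 3.3. Take $U\in\mathbb R^p$, and apply Lemma 4.5 and (11) to its first $j$ coordinates, for each $j\le p$. The chain rule for relative entropy gives (4) with the law of $U$ in place of $P_{n,p}$. For $X=U$ or $X=Z$,

$$\mathrm{KL}(\mathcal L(X)\|Q_{n,p})=-h(X)+\frac p2\log2\pi+\frac12\sum_j\mathbb E(X_j-\mu_j(X))^2.$$

The two values of the last sum differ by $O(n^{-3})$. Lemma 4.3 now gives (4).

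Put $s_j=\|\kappa_j^-\|^2$. Since $\mathbb E[Z_jZ_kZ_l]=\kappa_{jkl}/\sqrt n$, we have $\mathbb E[Z_j\mu_j(Z)]=s_j/(2n)$. By (7) and (8), $\mathbb E\mu_j^2(Z)=s_j/(2n)+O(j^2/n^2)$. Hence

$$\mathrm{KL}(P_{n,p}\|\gamma_p)-\mathrm{KL}(P_{n,p}\|Q_{n,p})=\sum_j\mathbb E\Big[Z_j\mu_j-\frac{\mu_j^2}2\Big]=\frac1{4n}\sum_js_j+O\Big(\frac{p^3}{n^2}\Big).$$

The difference $\sum\kappa_{jkl}^2-3\sum s_j$ comes from triples whose largest index is repeated. It lies between 0 and $3\beta_p$. This proves (5). □

Theorem 3.1 follows from (5) and Lemma 4.1.

PROOF OF THEOREM 3.2. The case $c=0$ follows from Theorem 3.1 and Pinsker's inequality. Let $0<c<\infty$. By (4) and Lemma 4.1, $\mathrm{TV}(P_{n,p},Q_{n,p})\to0$. It remains to study, for $z\sim\gamma_p$,

$$\ell=\log\frac{dQ_{n,p}}{d\gamma_p}(z)=\sum_jz_j\mu_j(z)-\frac12\sum_j\mu_j^2(z).$$

By Lemma 4.1, $\mathbb E\sum\mu_j^2=\sum s_j/(2n)\to v$, where $v=c^2A(f)/8$. We show that the variance tends to zero. Pad $\kappa_j^-$ with zeros to a $p\times p$ matrix $M_j$. Wick's formula gives

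$$16n^2\operatorname{Cov}(\mu_j^2,\mu_k^2)=8(\operatorname{tr}M_jM_k)^2+32\operatorname{tr}(M_j^2M_k^2)+16\operatorname{tr}(M_jM_kM_jM_k).$$

The last trace is at most $\operatorname{tr}(M_j^2M_k^2)$. Arrange the array $\kappa_{jkl}1\{k<j,\,l<j\}$ as a $p\times p^2$ matrix $F_1$ with row index $j$, and as a matrix $F_2$ with row index $k$. Then

$$\operatorname{Var}\Big(\sum_j\mu_j^2\Big)\le\frac C{n^2}\sum_{s=1}^2\|F_sF_s^T\|^2\le\frac{Cp^2}{n^2}\sum_{s=1}^2\|F_s\|_{\rm op}^2.$$

Without the indicators, the squared operator norms are at most $Cp$, by (7). Now

$$1\{k<j\}=\int_0^1e^{2\pi\mathrm i(j-k)t}\eta(t)\,dt,\qquad \eta(t)=\sum_{s=1}^pe^{-2\pi\mathrm ist},\qquad\int_0^1|\eta|\le C\log p.$$

For fixed $t$, the exponential multiplies rows and columns by numbers of modulus one. Each of the two indicators therefore increases the operator norm by a factor of at most $C\log p$. The variance is $O(p^3\log^4p/n^2)=o(1)$.

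The variables $z_j\mu_j$ are martingale differences. Their conditional variances sum to $v+o_P(1)$, and $\sum\mathbb E(z_j\mu_j)^4\le C\sum(s_j/n)^2\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\ell\rightsquigarrow N(-v/2,v)$. With $\Phi$ the standard Normal distribution function,

$$\mathrm{TV}(Q_{n,p},\gamma_p)=\mathbb E(1-e^\ell)_+\to2\Phi(\sqrt v/2)-1,$$

which is (3). The case $c=\infty$ follows because $\mathrm{TV}(P_{n,p},\gamma_p)$ is nondecreasing in $p$.

The same argument applies along any sequence $f_n\to f$ in $\mathcal F$ that converges in $L_2$. This gives uniformity over compact classes. □

## 5 Examples

For the uniform density, $q_j=\phi_j$ and $\beta_p=3p/2$. The moment $\kappa_{jkl}$ equals $2^{-1/2}$ when one index is the sum of the other two, and is zero otherwise. Thus

$$\mu_j(z)=\frac1{\sqrt{8n}}\sum_{k=1}^{j-1}\big(z_kz_{j-k}-1\{2k=j\}\big).$$

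If $\sqrt n\ll p\ll n^{2/3}$, the coefficients are uncorrelated, yet their law is asymptotically singular to $\gamma_p$. By (4), their total variation distance from this quadratic autoregression still tends to zero.

For $f(y)=1+a\cos\pi y$ with $|a|<1$, we have $A(f)=(1-a^2)^{-1/2}$. Table 1 evaluates the limit (3) in two cases.

| $\lim p/\sqrt n$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $a=0$ | 0.07 | 0.14 | 0.28 | 0.52 |
| $a=\sqrt{15}/4$ | 0.14 | 0.28 | 0.52 | 0.84 |

Table 1: Limiting total variation distance from the Normal law.

Smoothness cannot replace the lower bound on $f$.

PROPOSITION 5.1. *Let $f$ be proportional to $(1-\cos\pi y)^s$ for an integer $s\ge1$. If $\mathrm{TV}(P_{n,p},\gamma_p)\to0$, then $p=o(n^{1/(2s+1)})$.*

PROOF. Constants here depend on $s$. Let $k=\lfloor p/(2s+2)\rfloor$ be large, and put $T=(D_k/D_k(0))^{2s+2}$. Then $0\le T(y)\le C\min\{1,(ky)^{-2s-2}\}$, and $T\ge1/C$ on $[0,1/(4k)]$. Since $f(y)\asymp y^{2s}$, both $\mathbb ET$ and $\operatorname{Var}T$ are of order $k^{-2s-1}$.

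The average $n^{-1}\sum T(Y_i)$ is an affine function of $Z$ and is never negative. Under $\gamma_p$, the same affine function is negative with probability at least $\Phi(-C(n/p^{2s+1})^{1/2})$. □

For $f=1-\cos\pi y$, the condition $p=o(n^{1/3})$ of Jang, Genovese and Wasserman is therefore necessary for joint normality.

## 6 Discussion

For densities bounded above and below, joint normality of the empirical coefficients ends at $p\asymp\sqrt n$. The density enters the transition only through $\int1/f$. Particular statistics, such as quadratic forms, may remain Normal for much larger $p$.

The order of conditioning is what gives the correct exponent. For the uniform density, the Stein kernel $\tau$ associated with $q_j$ has $k$th coordinate of size $k/j$. Summing the squares over all $j,k\le p$ gives order $p^3$. The chain rule retains only $k\le j$, which gives order $p^2$.

We have not determined the relative entropy when $p/n$ has a positive limit. We have also not shown that the conditions of Proposition 5.1 are sufficient.

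## Appendix: Fisher Information for the Uniform Case

Constants in this appendix are absolute. Let $d=2j+1$ and $N=K_0j$, where $K_0=120\cdot512$. Let $t_1,\dots,t_N$ be independent and uniform on $\mathbb R/\mathbb Z$, and write $|t|$ for the distance from $t$ to zero. Define

$$e(t)=\big(1,\sqrt2\cos2\pi kt,\sqrt2\sin2\pi kt\big)_{1\le k\le j}\in\mathbb R^d,\qquad M=\sum_{i=1}^Ne(t_i)e(t_i)^T.$$

Ryan and Debbah (2009) compute positive moments of such matrices, and the first bound below uses their counting argument. The second bound needs oversampling, since inverse moments are infinite in the square case (Tucci and Whiting, 2014).

**THEOREM A.1.** $\mathbb E\operatorname{tr}M^4\le Cj^5$ *and* $\mathbb E\operatorname{tr}M^{-4}\le Cj^{-3}$.

PROOF. In the basis of complex exponentials, with $k_5=k_1$,

$$\operatorname{tr}M^4=\sum_{i_1,\dots,i_4}\ \sum_{|k_1|,\dots,|k_4|\le j}\ \prod_{s=1}^4e^{2\pi\mathrm i(k_s-k_{s+1})t_{i_s}}.$$

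If the $i_s$ take $r$ distinct values, a nonzero expectation imposes $r-1$ independent linear equations on the $k_s$. These terms contribute at most $CN^rd^{5-r}\le Cj^5$.

For the inverse, we first find good interpolation nodes near each point. Divide the circle into $L=120j$ equal cells. For a cell $c$ and $k\le L$, let $I_k(c)$ be the arc formed by $c$ and the next $k-1$ cells. Let $k(c)$ be the least $k$ for which this arc contains at least $64k$ sample points. The expected count is $512k$. Hence $k(c)\le L$ and, by Chernoff's bound,

$$P\{k(c)=k\}\le e^{-64(k-1)}. \tag{17}$$

Fix $k\ge2$. Condition on which indices fall in $I_k(c)$, and suppose there are at least $64k$. Rescale the arc to an interval of length one. The first $64k$ of these points are independent and uniform. Choose $k$ of them with the largest minimal spacing $\delta$.

If $\delta<u$, a maximal $u$-separated subset has fewer than $k$ points, and all remaining points lie within $u$ of it. For $2ku\le1$, a union bound over subsets gives

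$$P(\delta<u)\le2^{64k}(2ku)^{32k}=(8ku)^{32k}.$$

Let $\Lambda_k$ be the Lebesgue constant of the chosen nodes, that is, the supremum over the arc of the sum of the absolute Lagrange basis polynomials. Put $\Lambda_1=1$. Then

$$\Lambda_k\le\sum_{i=1}^k\frac{\delta^{1-k}}{(i-1)!(k-i)!}\le\Big(\frac{2e}{k\delta}\Big)^{k-1}.$$

The tail bound shows that the conditional expectation of $\Lambda_k^{16}$ is at most $2(16e)^{16k}$. Write $\Lambda(c)=\Lambda_{k(c)}$. By (17) and the Cauchy–Schwarz inequality,

$$\mathbb E\big(k(c)\Lambda(c)\big)^8\le\sqrt2\sum_{k\ge1}k^8(16e)^{8k}e^{-32(k-1)}\le C. \tag{18}$$

Let $g$ be a real trigonometric polynomial of degree at most $3j$, and let $c$ contain a point where $|g|$ is largest. Interpolate $g$ at the $k=k(c)$ chosen nodes by an algebraic polynomial of degree $k-1$. By Bernstein's inequality, the remainder on the arc is at most

$$\frac{(k/L)^k(6\pi j)^k}{k!}\|g\|_\infty\le\Big(\frac{\pi e}{20}\Big)^k\|g\|_\infty\le\tfrac12\|g\|_\infty.$$

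Thus $\|g\|_\infty\le2\Lambda(c)\max|g(t_i)|$, where the maximum is over these nodes.

Put $J(t)=\sin(d\pi t)/(d\sin\pi t)$. It has degree $j$ and satisfies $J(0)=1$, $\int J^2=1/d$ and $|J(t)|\le C/(1+j|t|)$. Take $g=T\,J(\cdot-x)^2$, where $T$ has degree at most $j$. At the nodes belonging to $c$ we have $|J(t_i-x)|\le Ck(c)/(1+j\operatorname{dist}(x,c))$. Therefore

$$T(x)^2\le\omega(x)\sum_{i=1}^NT(t_i)^2J(t_i-x)^2,\qquad \omega(x)=C\max_c\Big(\frac{k(c)\Lambda(c)}{1+j\operatorname{dist}(x,c)}\Big)^2.$$

Bounding the maximum in $\omega^4$ by a sum and using (18) gives $\mathbb E\omega(x)^4\le C$. Dividing the inequality for $T$ by $\omega$ and integrating gives

$$\int T^2/\omega\le d^{-1}\sum_iT(t_i)^2.$$

Let $T=v\cdot e$, where $v$ is a unit eigenvector of $M$ with eigenvalue $\lambda$. Jensen's inequality for the probability density $T^2$ gives $(d/\lambda)^4\le\int T^2\omega^4$. Sum over an orthonormal basis of eigenvectors and use $|e(x)|^2=d$. We obtain $d^4\operatorname{tr}M^{-4}\le d\int\omega^4$, and the result follows on taking expectations. □

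**THEOREM A.2.** *Let $Y_1,\dots,Y_N$ be independent and uniform on $[0,1]$, and let $\phi=(\phi_1,\dots,\phi_j)$. Then $S=\sum_i\phi(Y_i)$ has a score $\rho$, and*

$$\sup_y\mathbb E(\phi'(y)\cdot\rho)^2\le Cj^2.$$

PROOF. Realize $Y_i$ as $2|t_i|$, so that $S$ consists of the cosine coordinates of $\sum e(t_i)$. Let $F$ be the $N\times d$ matrix with rows $e(t_i)^T$. Put $W=FM^{-1}$ and $V=We(t)$, where $t=y/2$. We regard $V$ as a vector field in $(t_1,\dots,t_N)$.

There is a constant matrix $\Delta$, of operator norm $2\pi j$, with $e'=\Delta e$. Since $F^TV=e(t)$, we have $\sum_iV_ie'(t_i)=e'(t)$. Writing $\partial_i=\partial/\partial t_i$, it follows that

$$\sum_iV_i\,\partial_i[g(S)]=2\,\phi'(y)\cdot\nabla g(S). \tag{19}$$

We now bound the derivative of $V$. A simultaneous rotation of $t,t_1,\dots,t_N$ leaves $V$ unchanged. Hence $\mathbb E\sum_l|\partial_lV|^2$ does not depend on $t$. Averaging over $t$ shows that it equals $\mathbb E\sum_l\|\partial_lW\|^2$. Differentiation gives

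$$\partial_lW=(I-FM^{-1}F^T)(\partial_lF)M^{-1}-W(\partial_lF)^TW.$$

The two terms have orthogonal ranges. The only nonzero row of $\partial_lF$ is row $l$, which equals $(\Delta e(t_l))^T$. Thus

$$\sum_l\|\partial_lW\|^2\le\operatorname{tr}(M^{-2}\Delta M\Delta^T)+\sum_l(F\Delta^TM^{-1}\Delta F^T)_{ll}\,(FM^{-2}F^T)_{ll}.$$

The last sum is at most $\|F\Delta^TM^{-1}\Delta F^T\|\,\|M^{-1}\|$. Hölder's inequality for Schatten norms bounds each of the two terms by

$$(2\pi j)^2d^{1/4}(\operatorname{tr}M^4)^{1/4}(\operatorname{tr}M^{-4})^{1/2}.$$

Theorem A.1 and Hölder's inequality now give $\mathbb E\sum_l|\partial_lV|^2\le Cj^2$.

The matrix $M$ is invertible whenever there are $d$ distinct sample points. So $V$ is smooth on almost every line parallel to a coordinate axis. Also $\mathbb E|V|^2\le d\,\mathbb E\operatorname{tr}M^{-1}<\infty$. Hence $V$ belongs to the Sobolev space $H^1$ of the torus, and Parseval's identity gives

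$$\mathbb E(\operatorname{div}V)^2\le\mathbb E\sum_l|\partial_lV|^2\le Cj^2.$$

Integrating (19) by parts yields $\mathbb E[\phi'(y)\cdot\nabla g(S)]=-\frac12\mathbb E[g(S)\operatorname{div}V]$. The vectors $\phi'(y)$ span $\mathbb R^j$, so $S$ has a score. It satisfies $\phi'(y)\cdot\rho=-\frac12\mathbb E[\operatorname{div}V\mid S]$, which proves the bound. □

## References

BALLY, V. and CARAMELLINO, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

BOBKOV, S. G., CHISTYAKOV, G. P. and GÖTZE, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* **41**, 2479–2512.

BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Rel. Fields* **178**, 827–860.

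BUBECK, S. and GANGULY, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* **2018**, 588–606.

CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

CHÉTELAT, D. and WELLS, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* **47**, 2639–2670.

COURTADE, T. A., FATHI, M. and PANANJADY, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* **55**, 777–790.

ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48**, 2494–2524.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

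JANG, W., GENOVESE, C. and WASSERMAN, L. (2004). Nonparametric confidence sets for densities. Technical Report **795**, Carnegie Mellon University.

JOHANSSON, K. and LAMBERT, G. (2021). Multivariate normal approximation for traces of random unitary matrices. *Ann. Probab.* **49**, 2961–3010.

KATSEVICH, A. (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

NOURDIN, I., PECCATI, G. and SWAN, Y. (2014). Entropy and the fourth moment phenomenon. *J. Funct. Anal.* **266**, 3170–3207.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

PORTNOY, S. (1986). On the central limit theorem in $R^p$ when $p\to\infty$. *Probab. Theory Rel. Fields* **73**, 571–583.

RÁCZ, M. Z. and RICHEY, J. (2019). A smooth transition from Wishart to GOE. *J. Theoret. Probab.* **32**, 898–906.

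RYAN, Ø. and DEBBAH, M. (2009). Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inform. Theory* **55**, 3115–3147.

STAM, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101–112.

TUCCI, G. H. and WHITING, P. A. (2014). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *J. Theoret. Probab.* **27**, 826–862.
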